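\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amssymb, amsmath}
\usepackage[bookmarks=true]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\title{\Large Sole Shape and Contact Stability:\\
  Discs Minimize the Volume of the Coulomb Wrench Cone\\
  among Flat Supports of Given Area}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    A foot can stay in place as long as the wrench required of it lies in its
    contact wrench cone. This cone depends on the shape of the sole, so one may
    ask how small it can be when only the area of the sole is known. We answer
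    this question for a flat rigid contact with circular Coulomb cones, a
    uniform friction coefficient $\mu$ and an unconstrained pressure
    distribution. For every convex sole $S$ of area $|S|$, the admissible
    wrenches with unit normal force fill a five-dimensional volume of at least
    $\frac{8}{9}\sqrt{\pi}\,\mu^3|S|^{3/2}$, and equality holds only for discs.
    Equivalently, among soles of given area, a round one has the narrowest range
    of yaw torques on average over ZMP positions and tangential forces. The
    proof concentrates the load on circles and treats (i) small circles by a
    weighted form of Holditch's theorem, (ii) large circles by a sharp
    inequality on orderings of the circle, and (iii) elongated soles by
    two-point contacts. As applications, we show that the usual closed-form cone
    of a rectangle, built on inscribed friction pyramids, always discards more
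    than a quarter of the admissible volume, and that at zero tangential force
    a yaw torque $\tau$ removes an area of at most $\pi(\tau/\mu f^z)^2$ from
    the ZMP region of any convex sole.
\end{abstract}

\section{Introduction}

A robot standing on one foot has six components of force and torque at its
disposal, and the ground limits all of them. Some of these limits are easy to
read off the sole. The Zero-Moment Point (ZMP) has to remain inside it
\cite{zmp}, and the resultant force has to remain in the friction cone. The
number of wrenches that pass these two tests is governed by the area of the sole
and by the friction coefficient. Shape enters through the last component, the
yaw torque.

All six limits are gathered in the \emph{contact wrench cone}
\cite{balkcom, hirukawa}. Caron, Pham and Nakamura \cite{cpn} computed it in
closed form for a rectangular sole with friction pyramids. They found that the
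admissible yaw torques form an interval whose length depends on the five other
components, and which can shrink to a point when those reach their bounds. No
single torque limit therefore describes how well a sole resists yaw. Other
descriptions of planar contact cover general shapes but set this coupling aside:
limit surfaces \cite{goyal} assume that the pressure distribution is known, and
the conic formulation of \cite{demont} deals with normal forces only.

A natural way to account for the whole coupling is to take the \emph{volume} of
the cone at unit load. Volumes of wrench sets are a classical measure of grasp
quality \cite{li, miller}. They need no arbitrary length to compare forces with
torques, and they do not depend on the reference point. Integrating the formulae
of \cite{cpn} shows that, among rectangles of given area, the square has the
smallest volume (Section \ref{sec:applications}). This suggests a question that
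we have not found in the literature: \emph{among all soles of given area, which
one has the smallest wrench cone?}

In this paper, we prove that under exact Coulomb friction the answer is the
disc, and only the disc. The result gives a sharp guarantee on the yaw capacity
of a sole in terms of its area alone. If the pressure were uniform and the load a
pure torque, the corresponding statement would be an elementary rearrangement.
Here the pressure adapts to each wrench, and we have no formula for the cone of a
general sole. In geometric terms, we bound the volume of the convex hull of the
graph of a bilinear function over the product of a planar convex body and a disc.
Such hulls are studied in global optimization \cite{mccormick}, where their
volumes have been computed for particular domains \cite{anstreicher}. We know of
no earlier isoperimetric inequality for them.

Our starting observation is that a load placed on a circle, with friction
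tangent to that circle, produces a yaw torque that depends only on the radius and
on the resultant force. This leads to an integral over all circles of the plane,
in the manner of integral geometry \cite{santalo}. We estimate it with two ideas
borrowed from elsewhere. One is the count of chords behind Holditch's theorem
\cite{holditch, broman}. The other is the use of cycle inequalities to bound
linear ordering problems \cite{gjr}.

Section \ref{sec:background} sets up the model and defines the volume. Section
\ref{sec:circles} bounds it from below with contacts along circles and chords.
Section \ref{sec:main} states the inequality and reduces it to two estimates,
which are proved in the Appendix. Section \ref{sec:applications} gives three
applications, and Section \ref{sec:conclusion} concludes.

\section{Background}
\label{sec:background}

\subsection{Contact Forces at Unit Load}

The sole $S\subset\R^2$ is a convex body, that is, a compact convex set with
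non-empty interior. We write $|S|$ for its area, $B$ for the closed unit disc,
$e_\alpha=(\cos\alpha,\sin\alpha)$, and $J$ for the rotation by $+\pi/2$. The
ground may apply forces at any finite set of points $p_i\in S$, subject to:
\begin{itemize}
    \item \textbf{Unilaterality:} the normal components satisfy $m_i\geq 0$;
    \item \textbf{Coulomb friction:} the tangential components are
        $\mu m_i Ju_i$ with $u_i\in B$, where $\mu>0$ is fixed.
\end{itemize}
The resulting wrenches $(f^x,f^y,f^z,\tau^x,\tau^y,\tau^z)$ form the contact
wrench cone. As in \cite{cpn}, this is stability in the weak sense of
\cite{pang}: we only ask that suitable forces exist. A non-convex sole has the
same cone as its convex hull, so nothing is lost by assuming convexity.

Fix $f^z=\sum_i m_i=1$, and set
\begin{equation}
    \label{eq:zw}
    z \defeq \sum_i m_i p_i \in S, \qquad w \defeq \sum_i m_i u_i \in B .
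\end{equation}
The ZMP is $z$, so that $(\tau^x,\tau^y)=-Jz$, and the tangential resultant is
$\mu Jw$. Since $p\wedge Ju=p\cdot u$, the yaw torque about the ZMP is
\begin{equation}
    \label{eq:yaw}
    \tau^z-\mu\, z\cdot w = \mu\sum_i m_i\,(p_i-z)\cdot(u_i-w).
\end{equation}
Let $g(z,w)$ be the largest value of the last sum among all distributions with
given $z$ and $w$. The maximum exists because the unit-load wrenches form the
convex hull of a compact set, and $g\geq0$ because a single force may be applied
at $z$. Changing every $u_i$ into $-u_i$ shows that the admissible values of
\eqref{eq:yaw} are the interval $[-\mu g(z,-w),\ \mu g(z,w)]$.

\subsection{Volume of the Wrench Cone}

\begin{definition}[Wrench Cone Volume]
    $\Vol(S)$ is the five-dimensional volume of the section $f^z=1$ of the
    contact wrench cone, in the coordinates $(f^x,f^y,\tau^x,\tau^y,\tau^z)$.
\end{definition}

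By the description above,
\begin{equation}
    \label{eq:vol}
    \Vol(S)=2\mu^3\,G(S), \qquad
    G(S)\defeq\int_S\int_B g(z,w)\,dw\,dz .
\end{equation}
The quantity $G$ is invariant under rigid motions, and $G(tS)=t^3G(S)$ for
$t>0$. Dividing $\Vol(S)$ by $\pi\mu^2|S|$ gives the mean length of the yaw
interval at unit load.

For a disc of radius $R$ centered at the origin, the Cauchy--Schwarz inequality
applied to \eqref{eq:yaw} gives
\begin{equation}
    \label{eq:disc}
    g(z,w)\leq\sqrt{(R^2-|z|^2)(1-|w|^2)},
    \qquad\text{hence}\qquad
    G\leq\tfrac49\pi^2R^3 .
\end{equation}

\section{Contact along Circles and Chords}
\label{sec:circles}

To bound $G$ from below we need explicit force distributions. The first family
is carried by circles. For a center $c\in\R^2$ and a radius $\lambda>0$, let
\[
    A(c,\lambda)\defeq\{u\in\partial B:\ c+\lambda u\in S\}
\]
be the part of the circle that lies in the sole, rescaled to unit radius. For a
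closed set $A\subset\partial B$, define
\begin{equation}
    \label{eq:Vlambda}
    \Phi(A)\defeq\int_{\conv A}(1-|w|^2)\,dw,
    \qquad
    V_\lambda(S)\defeq\int_{\R^2}\Phi\big(A(c,\lambda)\big)\,dc .
\end{equation}

\begin{proposition}
    \label{prop:circles}
    For every convex body $S$, \
    $G(S)\geq\int_0^\infty V_\lambda(S)\,d\lambda$.
\end{proposition}

\emph{Proof:} suppose that $w=\sum_i m_iu_i$ is a convex combination of points of
$A(c,\lambda)$. Apply the loads $m_i$ at $p_i=c+\lambda u_i$, with tangential
forces $\mu m_iJu_i$. The ZMP is $z=c+\lambda w$, and the sum in \eqref{eq:yaw}
equals $\lambda\sum_i m_i|u_i-w|^2=\lambda(1-|w|^2)$. Thus, whenever
$w\in\conv A(z-\lambda w,\lambda)$, we have $z\in S$ and
$\lambda(1-|w|^2)\leq g(z,w)$. It follows that
\[
    \one_S(z)\,g(z,w)\ \geq\ (1-|w|^2)\int_0^\infty
    \one\big[w\in\conv A(z-\lambda w,\lambda)\big]\,d\lambda .
\]
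Integrate over $z$ and $w$, and substitute $c=z-\lambda w$. $\Box$

\medskip

The second family uses only the two ends of a chord. It is wasteful for round
soles but efficient for long ones.

\begin{proposition}
    \label{prop:chords}
    For every convex body $S$, \ $G(S)\geq\frac{\pi}{8}\,|S|\diam S$.
\end{proposition}

\emph{Proof:} fix $p\in\partial S$. Let an interior point $z$ lie at distance $r$
from $p$ on the chord $[p,p+\rho e]$, where $|e|=1$. Put the load $m=r/\rho$ at
the far end and $1-m$ at $p$. The attainable pairs formed by $w$ and the yaw
torque about $p$, divided by $\mu$, fill the Minkowski sum $(1-m)E_0+mE_1$ of
the two flat ellipses
\[
    E_0=\{(u,0):u\in B\},\qquad E_1=\{(u,\rho\,e\cdot u):u\in B\}.
\]
Expand its volume in mixed volumes \cite[Ch.~5]{schneider}. The coefficient of
$(1-m)^2m$ is the area of $E_0$ times the width of $E_1$ normal to $E_0$, that
is, $2\pi\rho$. A shear shows that the coefficient of $(1-m)m^2$ is the same, and
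the two other coefficients vanish. The volume is therefore $2\pi\rho\,m(1-m)$.
Taking torques about $z$ instead of $p$ is another shear, so
\[
    \int_B g(z,w)\,dw\ \geq\ \pi\,r(\rho-r)/\rho .
\]
In polar coordinates at $p$, this gives
\[
    G(S)\geq\frac{\pi}{12}\int\rho(\theta)^3\,d\theta
    =\frac{\pi}{4}\int_S|z-p|\,dz .
\]
Average this bound over the two ends of a diameter, and use the triangle
inequality. $\Box$

\section{Wrench Cone Volume for Convex Surfaces}
\label{sec:main}

We can now state the main result.

\begin{proposition}[Isoperimetric Inequality]
    \label{prop:main}
    For every convex body $S\subset\R^2$, the wrench cone under circular Coulomb
    friction with coefficient $\mu$ satisfies
    \begin{equation}
        \label{eq:main}
        \Vol(S)\ \geq\ \tfrac{8}{9}\sqrt{\pi}\,\mu^3\,|S|^{3/2},
    \end{equation}
    with equality if and only if $S$ is a disc.
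\end{proposition}

In mechanical terms, let $R=\sqrt{|S|/\pi}$ be the radius of the disc with the
same area. Pick the ZMP uniformly in the sole and the tangential force uniformly
in the friction disc. Then the interval of admissible yaw torques has mean length
at least $\frac89\mu Rf^z$. No smoothness or symmetry of the sole is assumed.
There is no reverse inequality: by Proposition \ref{prop:chords}, stretching a
sole at constant area makes its volume arbitrarily large.

The proof splits the integral of Proposition \ref{prop:circles} at $\lambda=R$.
The next two propositions show that, in each of the two ranges, the sole does at
least as well as the disc.

\begin{proposition}[Small Circles]
    \label{prop:small}
    For every convex body $S$ and every $\lambda>0$,
    \[
        V_\lambda(S)\ \geq\ \frac{\pi}{2}\,|S|-\frac{\pi^2}{3}\,\lambda^2 .
    \]
\end{proposition}

\begin{proposition}[Large Circles]
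    \label{prop:large}
    If $S$ is a convex body with $|S|=\pi$ and $\diam S\leq 15/4$, then
    \[
        \int_1^\infty V_\lambda(S)\,d\lambda\ \geq\ \frac{\pi^2}{18},
    \]
    and the inequality is strict unless $S$ is a disc.
\end{proposition}

These are proved in Appendices \ref{app:small} and \ref{app:large}. In the first,
the term $\frac{\pi}{2}|S|$ is what one would get if every ZMP could carry the
torque $\mu\lambda(1-|w|^2)$. The loss near the boundary is bounded independently
of the shape, as in Holditch's theorem. In the second, the shape matters. We peel
the sole from the point farthest from its centroid, and show that each piece
removed was worth more than a piece of the same area at the rim of a disc.

\medskip

\emph{Proof of Proposition \ref{prop:main}:} by scaling, assume $|S|=\pi$. In
view of \eqref{eq:vol}, inequality \eqref{eq:main} reads $G(S)\geq\frac49\pi^2$.
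If $\diam S>15/4$, Proposition \ref{prop:chords} gives
$G(S)>\frac{15}{32}\pi^2>\frac49\pi^2$. Otherwise, Propositions
\ref{prop:circles}, \ref{prop:small} and \ref{prop:large} give
\[
    G(S)\ \geq\ \int_0^1\Big(\frac{\pi^2}{2}-\frac{\pi^2}{3}\lambda^2\Big)
    d\lambda+\frac{\pi^2}{18}
    \ =\ \frac{7\pi^2}{18}+\frac{\pi^2}{18}\ =\ \frac49\pi^2,
\]
strictly unless $S$ is a disc. For a disc, \eqref{eq:disc} is the reverse
inequality. $\Box$

\section{Applications}
\label{sec:applications}

\paragraph{Rectangular soles.}
Take $S=[-X,X]\times[-Y,Y]$, and replace the Coulomb cones by the pyramids
$|f_i^x|,|f_i^y|\leq\tilde\mu f_i^z$. According to \cite{cpn}, the cone at unit
load is given by $|f^x|,|f^y|\leq\tilde\mu$, $|\tau^x|\leq Y$, $|\tau^y|\leq X$,
and a yaw interval of length
\[
    2\big[\tilde\mu(X+Y)-\max(Y|f^x|,\tilde\mu|\tau^x|)
    -\max(X|f^y|,\tilde\mu|\tau^y|)\big].
\]
The maximum of two independent uniform variables on $[0,1]$ has mean $2/3$, so
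this polytope has volume $\frac{32}{3}\tilde\mu^3XY(X+Y)$. At given area, it is
smallest for the square.

The largest such pyramid inside the Coulomb cone has $\tilde\mu=\mu/\sqrt2$. Let
$\zeta=(X+Y)/\sqrt{XY}\geq2$. By Propositions \ref{prop:main} and
\ref{prop:chords}, the fraction of $\Vol(S)$ that the closed-form cone retains is
then at most
\[
    \min\left(\frac{3\sqrt2}{8\sqrt\pi}\,\zeta,\ \
    \frac{4\sqrt2}{3\pi}\,\frac{\zeta}{\sqrt{\zeta^2-2}}\right).
\]
This is below $0.60$ for a square and below $0.64$ for $X=2Y$. It is below $3/4$
for every rectangle: use the first term for $\zeta\leq5/2$ and the second for
$\zeta\geq5/2$.

\paragraph{Anisotropic friction.}
Suppose that the ratio of tangential to normal force is constrained to a convex
body $K$ instead of $\mu B$. The volume becomes
\[
    \Vol(S,K)=\operatorname{vol}_5\,\conv\{(p,v,p\wedge v):\ p\in S,\ v\in K\}.
\]
This expression is symmetric in $S$ and $K$. It is unchanged when either body is
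translated, and when the same linear map of determinant one is applied to both.
Proposition \ref{prop:main} thus shows that, \emph{if at least one of $S$ and $K$
is an ellipse},
\begin{equation}
    \label{eq:affine}
    \Vol(S,K)\ \geq\ \frac{8}{9\pi}\,\big(|S|\,|K|\big)^{3/2},
\end{equation}
with equality exactly when they are homothetic ellipses. For elliptic friction,
the weakest sole is the one shaped like the friction ellipse.

\paragraph{Support area lost to yaw.}
At zero tangential force, the count of chords used for small circles gives a
bound for each value of the torque. It is the inequality form of Holditch's
theorem \cite{holditch, broman} for midpoints.

\begin{proposition}
    \label{prop:zmp}
    Let $S$ be a convex body, $f^x=f^y=0$, $f^z>0$ and $t=|\tau^z|/(\mu f^z)$.
    The ZMP positions in $S$ at which this wrench is not admissible cover an area
    of at most $\pi t^2$. Equality holds for every disc of radius at least $t$.
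\end{proposition}

\emph{Proof:} the positions in question are those with $g(z,0)<t$. By the
intermediate value theorem, every interior point $z$ is the midpoint of some
chord. Equal loads at its ends, with opposite friction forces, show that $g(z,0)$
is at least half its length. The excluded interior points are thus midpoints of
chords shorter than $2t$. With $\gamma$ parameterizing $\partial S$, the midpoint
map has Jacobian $\frac14|\dot\gamma(s)\wedge\dot\gamma(s')|$, and each chord is
obtained twice. Formula \eqref{eq:chordcount} below bounds the area by
$\frac18\cdot2\cdot\pi(2t)^2=\pi t^2$. For a disc, \eqref{eq:disc} excludes an
annulus of exactly this area. $\Box$

\section{Conclusion}
\label{sec:conclusion}

We proved that, among flat convex soles of given area under circular Coulomb
friction, the disc alone has the wrench cone of least volume. The area of a sole
therefore guarantees a mean yaw range of $\frac89\mu f^z\sqrt{|S|/\pi}$, and no
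larger constant is possible. The inequality also gives a lower bound on what is
lost by linearizing friction on a rectangular foot. It extends to elliptic
friction with any convex sole, and to any convex friction law with an elliptic
sole. We have not proved \eqref{eq:affine} when neither body is an ellipse. That
case, which includes polygonal soles with friction pyramids, remains open.

\appendix

\section{Proof of Proposition \ref{prop:small}}
\label{app:small}

Let $\gamma$ parameterize $\partial S$ counterclockwise by arc length. We
abbreviate $\gamma=\gamma(s)$ and $\gamma'=\gamma(s')$, and dots denote
derivatives.

\subsection{Counting Chords}

For every non-negative Borel function $h$,
\begin{equation}
    \label{eq:chordcount}
    \iint h(\gamma'-\gamma)\,|\dot\gamma\wedge\dot\gamma'|\,ds\,ds'
    =2\int_{S-S}h(a)\,da .
\end{equation}
Indeed, take a direction that is not parallel to a segment of $\partial S$; this
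excludes countably many. The length of the chords in that direction is a concave
function of their offset and vanishes at both ends. It takes every value strictly
between zero and its maximum exactly twice. Almost every $a\in S-S$ thus has two
preimages under $(s,s')\mapsto\gamma'-\gamma$, and \eqref{eq:chordcount} is the
change of variables formula.

\subsection{Weight of a Cap}

\begin{lemma}
    \label{lem:cap}
    Let $\gamma:[0,l]\to\partial S$ be an arc, possibly closed, with
    $|\gamma(0)|=|\gamma(l)|=\varrho$. Let $\Omega$ be the region between the arc
    and its chord. Then
    \[
        \iint_{0<s<s'<l}(\varrho^2-\gamma\cdot\gamma')\,
        \dot\gamma\wedge\dot\gamma'\,ds\,ds'
        =3\int_\Omega(\varrho^2-|x|^2)\,dx .
    \]
\end{lemma}

\emph{Proof:} put $y=\gamma(0)$, $x=\gamma(s')$ and
$\mathcal{A}(s')=\frac12\int_0^{s'}\gamma\wedge\dot\gamma\,ds$. Separating
symmetric and antisymmetric parts, with $\epsilon_{12}=-\epsilon_{21}=1$, we have
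\[
    \int_0^{s'}\gamma_i\dot\gamma_j\,ds
    =\tfrac12(x_ix_j-y_iy_j)+\epsilon_{ij}\mathcal{A}.
\]
The integral over $s$ in the statement is therefore
\[
    \varrho^2(x-y)\wedge\dot x-\tfrac12|x|^2\,x\wedge\dot x
    +\tfrac12(y\cdot x)\,y\wedge\dot x+\mathcal{A}\,x\cdot\dot x .
\]
As $|\gamma(l)|=\varrho$, integration by parts turns the integral of the last
term into $\frac14\int(\varrho^2-|x|^2)\,x\wedge dx$. The double integral thus
equals $\int_\gamma\eta$, where
\[
    \eta=\big(\tfrac54\varrho^2-\tfrac34|x|^2\big)\,x\wedge dx
    +\big(\tfrac12\,y\cdot x-\varrho^2\big)\,y\wedge dx .
\]
The same computation applies to the chord, for which the double integral is zero,
so $\eta$ integrates to zero along the chord. Since $|y|=\varrho$, we find
$d\eta=3(\varrho^2-|x|^2)\,dx_1\,dx_2$, and Green's theorem concludes. $\Box$

\subsection{Integration over Centers}

We have $V_\lambda(S)=\lambda^2V_1(S/\lambda)$, so we may take $\lambda=1$. As
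$V_1$ is monotone under inclusion, we may also assume that $S$ is a polygon. Write
$A=A(c,1)$ and $S_c=S-c$. The integral of $1-|x|^2$ over $S_c\cap B$, integrated
in $c$, is $\frac{\pi}{2}|S|$. Hence
\[
    V_1(S)=\frac{\pi}{2}|S|-\int\Lambda(c)\,dc,\qquad
    \Lambda(c)\defeq\int_{(S_c\cap B)\setminus\conv A}(1-|x|^2)\,dx .
\]
Let $\gamma$ now parameterize $\partial S_c$. We claim that, for almost every
$c$,
\begin{equation}
    \label{eq:Lambda}
    3\Lambda(c)\leq\frac12\iint_{\gamma,\gamma'\in B}
    (1-\gamma\cdot\gamma')\,|\dot\gamma\wedge\dot\gamma'|\,ds\,ds' .
\end{equation}
Note that the integrand is non-negative. Discard the null set of centers for
which $\partial B$ contains a vertex or is tangent to an edge. Three cases
remain.
\begin{itemize}
    \item If $\partial S_c$ misses $B$, then $\Lambda(c)=0$.

    \item If $\partial S_c$ crosses $\partial B$, the boundary of the convex set
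        $S_c\cap B$ alternates between arcs of $A$ and arcs of $\partial S_c$.
        Removing $\conv A$ leaves the regions between the latter arcs and their
        chords. Summing Lemma \ref{lem:cap} over them, with $\varrho=1$, gives
        \eqref{eq:Lambda}.

    \item If $S_c$ lies in the interior of $B$, apply Lemma \ref{lem:cap} to the
        whole boundary, starting at a point of largest norm $\varrho$:
        \[
            3\int_{S_c}(\varrho^2-|x|^2)\,dx\leq\frac12\iint
            (\varrho^2-\gamma\cdot\gamma')\,|\dot\gamma\wedge\dot\gamma'|
            \,ds\,ds' .
        \]
        By \eqref{eq:chordcount} and the Brunn--Minkowski inequality,
        $\frac12\iint|\dot\gamma\wedge\dot\gamma'|=|S-S|\geq4|S|\geq3|S|$.
        Adding $1-\varrho^2$ times this inequality gives \eqref{eq:Lambda}.
\end{itemize}
Finally, let $h(a)=\int\big(1-x\cdot(x+a)\big)\one_B(x)\one_B(x+a)\,dx\geq0$.
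Integrating \eqref{eq:Lambda} in $c$ and using \eqref{eq:chordcount}, we obtain
\[
    3\int\Lambda(c)\,dc\ \leq\ \int_{S-S}h(a)\,da\ \leq\
    \int_B\int_B(1-x\cdot y)\,dx\,dy\ =\ \pi^2 . \qquad\Box
\]

\section{Proof of Proposition \ref{prop:large}}
\label{app:large}

\subsection{Orderings of the Circle}

We identify points of $\partial B$ with angles. The integral of $1-|w|^2$ over a
circular segment of central angle $\delta\in[0,2\pi]$ is
$F(\delta)=\frac43\int_0^{\delta/2}\sin^4x\,dx$. It satisfies $F(0)=F'(0)=0$,
$F(\pi)=\pi/4$ and $F''=q$, where
\[
    q(\delta)\defeq\tfrac13\sin\delta\,(1-\cos\delta)
\]
is odd and $2\pi$-periodic. If $A$ is closed and non-empty, with complementary
arcs $I_1,I_2,\dots$, then
\begin{equation}
    \label{eq:gaps}
    \Phi(A)=\frac{\pi}{2}-\sum_jF(|I_j|).
\end{equation}

\begin{lemma}
    \label{lem:order}
    For every closed $A\subset\partial B$ and every Borel function
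    $\omega:A\to\R$,
    \[
        \Sigma(A,\omega)\defeq\frac12\int_A\int_A
        \sgn\big(\omega(\alpha)-\omega(\beta)\big)\,q(\alpha-\beta)
        \,d\alpha\,d\beta\ \leq\ \Phi(A).
    \]
\end{lemma}

\emph{Proof:} consider first the full circle. Then
$\Sigma=\int_0^\pi q(\delta)N(\delta)\,d\delta$, where
\[
    N(\delta)=\int_0^{2\pi}
    \sgn\big(\omega(\alpha+\delta)-\omega(\alpha)\big)\,d\alpha .
\]
We have $\int_0^\pi q(\delta)(2\pi-2\delta)\,d\delta=2F(\pi)=\pi/2$. It is thus
enough to show that $\int_0^\pi qE\leq0$, where
$E(\delta)=N(\delta)-(2\pi-2\delta)$.

Around an inscribed polygon with $\nu$ vertices, the signs of the increments of
$\omega$ add up to at most $\nu-2$, since either they all vanish or one of them
is $-1$. Rotating the polygon and integrating, we get $\sum_iE(\delta_i)\leq0$
whenever its central angles $\delta_i$ add up to $2\pi$. Triangles and rectangles
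give
\begin{align}
    E(\delta_1)+E(\delta_2)+E(\delta_3)&\leq0
    \qquad(\delta_1+\delta_2+\delta_3=2\pi), \label{eq:tri}\\
    E(\delta)+E(\pi-\delta)&\leq0 . \label{eq:rect}
\end{align}
Integrate \eqref{eq:tri} against
$\sin\delta_1\sin\delta_2\sin\delta_3\,d\delta_1\,d\delta_2$ over the triples in
$(0,\pi)^3$. By symmetry, this yields $\int_0^\pi TE\leq0$, where
\[
    T(\delta)=\sin\delta\int_0^\delta\sin x\,\sin(\delta-x)\,dx
    =\tfrac12\sin\delta\,(\sin\delta-\delta\cos\delta).
\]
With $x=\pi/2-\delta$, a direct computation gives
\[
    q(\delta)-\frac{4}{3\pi}\,T(\delta)
    =\frac{\sin\delta}{3}\Big(1-\frac{2}{\pi}(\cos x+x\sin x)\Big).
\]
This remainder is invariant under $\delta\mapsto\pi-\delta$. It is non-negative,
because $\cos x+x\sin x$ increases from $1$ to $\pi/2$ on $[0,\pi/2]$. By
\eqref{eq:rect}, its integral against $E$ is non-positive. Hence
$\int_0^\pi qE\leq0$.

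Now let $A$ be any non-empty closed set. Only the order defined by $\omega$
matters, so assume $|\omega|<1$. Extend $\omega$ to $I_1,I_2,\dots$ in turn. On
$I_j$, let it increase strictly in the counterclockwise direction, with values
either all in $(j,j+1)$ or all in $(-j-1,-j)$. The pairs inside $I_j$ contribute
$\int_0^{|I_j|}(|I_j|-\delta)\,q(\delta)\,d\delta=F(|I_j|)$ to $\Sigma$. The
pairs with one point in $I_j$ and the other in $A\cup I_1\cup\dots\cup I_{j-1}$
contribute opposite amounts under the two choices, and we pick a choice that
makes this amount non-negative. The case of the full circle then gives
$\Sigma(A,\omega)+\sum_jF(|I_j|)\leq\pi/2$, and \eqref{eq:gaps} concludes. $\Box$

\subsection{From Circles to Pairs of Points}

For a unit vector $n$, define
\[
    k_n(a)\defeq\sgn(n\cdot a)\,
    \min\left(|a|^2,\ \frac{8\,|n\cdot a|^3}{|a|^4}\right),
    \qquad k_n(0)=0 .
\]
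This function is continuous, and $|k_n(a)|\leq\min(|a|^2,8/|a|)\leq4$.

A \emph{schedule} on a compact convex set $C$ is a pair of Borel maps
$\varphi:C\to(0,\infty)$ and $n:C\to\partial B$ such that every level set of
$\varphi$ has zero area. One may think of $\varphi$ as the time at which a point
is added to $C$, and of $n$ as the inward direction at that time. Let $U(C)$ be
the supremum, over all schedules, of
\begin{equation}
    \label{eq:value}
    \int_C\int_C\one\big[\varphi(p')<\varphi(p)\big]\,
    k_{n(p)}(p'-p)\,dp'\,dp .
\end{equation}

\begin{lemma}
    \label{lem:pairs}
    For every convex body $S$, \
    $\int_1^\infty V_\lambda(S)\,d\lambda\geq\frac19U(S)$.
\end{lemma}

\emph{Proof:} fix a schedule and a radius $\lambda$. For
$\alpha,\beta\in A(c,\lambda)$, write $p=c+\lambda e_\alpha$ and
$p'=c+\lambda e_\beta$. Let $\sigma(\alpha)=-1$ if $n(p)\cdot Je_\alpha>0$, and
$\sigma(\alpha)=1$ otherwise. Apply Lemma \ref{lem:order} with
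$\omega(\alpha)=\sigma(\alpha)\varphi(p)$. When $\varphi(p')<\varphi(p)$, the
sign of $\omega(\alpha)-\omega(\beta)$ is $\sigma(\alpha)$. The integrand of
$\Sigma$ is symmetric in $\alpha$ and $\beta$, and the triples $(c,\alpha,\beta)$
with $\varphi(p')=\varphi(p)$ form a null set. Therefore
\[
    V_\lambda(S)\geq\iiint_{p,p'\in S}\one\big[\varphi(p')<\varphi(p)\big]\,
    \sigma(\alpha)\,q(\alpha-\beta)\,dc\,d\alpha\,d\beta .
\]
Almost everywhere,
$\sigma(\alpha)\,q(\alpha-\beta)=\sgn(n(p)\cdot t)\,|q(\alpha-\beta)|$, where
$t=\sgn(\sin(\beta-\alpha))\,Je_\alpha$ is the unit tangent at $p$ to the shorter
arc from $p$ to $p'$.

Put $a=p'-p$ and $r=|a|$. The map $(c,\alpha,\beta)\mapsto(p,p')$ covers the
pairs with $0<r<2\lambda$ twice, with Jacobian $\lambda^2|\sin(\alpha-\beta)|$,
and
\[
    \frac{|q(\alpha-\beta)|}{\lambda^2|\sin(\alpha-\beta)|}
    =\frac{r^2}{6\lambda^4}.
\]
The tangents $t$ of the two circles through $p$ and $p'$ make angles
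$\pm\vartheta$ with $a$, where $\sin\vartheta=r/2\lambda$. If $\chi$ is the angle
between $n(p)$ and $a$, the two values of $n(p)\cdot t$ are
$\cos(\chi\pm\vartheta)$, whose product is $\cos^2\chi-\sin^2\vartheta$. Both
have the sign of $n(p)\cdot a$ when $2\lambda|n(p)\cdot a|>r^2$, and their signs
cancel when the opposite inequality holds. Thus
\[
    V_\lambda(S)\geq\frac{1}{3\lambda^4}\int_S\int_S
    \one\big[\varphi(p')<\varphi(p)\big]\,
    \one\big[2\lambda|n(p)\cdot a|>r^2\big]\,
    \sgn(n(p)\cdot a)\,r^2\,dp'\,dp .
\]
Integrating over $\lambda\geq1$ gives one ninth of \eqref{eq:value}. $\Box$

\subsection{The Farthest Point from the Centroid}

\begin{lemma}
    \label{lem:far}
    Let $C$ be a convex body, not a disc, with $|C|\leq\pi$ and
    $\diam C\leq15/4$. Let $p$ be a point of $C$ farthest from the centroid $o$,
    and let $n$ be the unit vector pointing from $p$ to $o$. Then
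    \[
        \int_Ck_n(x-p)\,dx\ >\ \frac{3}{2\pi}\,|C|^2 .
    \]
\end{lemma}

\emph{Proof:} let $d=|o-p|$ and $\xi=|C|/\pi\leq1$. The body $C$ is a proper
subset of the disc of center $o$ and radius $d$, so $\xi<d^2$. Use polar
coordinates $(r,\theta)$ at $p$ with $n\cdot(x-p)=r\sin\theta$. Up to a null set,
\[
    C=\{r\leq2\ell(\theta)\sin\theta,\ 0<\theta<\pi\},
    \qquad 0\leq\ell(\theta)\leq d .
\]
By definition of the centroid, $|C|\,d=\int_Cr\sin\theta\,dx$. This is at most
$\int_Cr\,dx\leq\frac23|C|\diam C$, so $d\leq5/2$.

Denote by $\langle\cdot\rangle$ the average for the probability density
$\frac{8}{3\pi}\sin^4\theta$ on $(0,\pi)$. On $C$ we have
$k_n=\min(r^2,8\sin^3\theta/r)$. Integrating in $r$ gives
\[
    \langle\ell^3\rangle=\xi d,\qquad
    \int_Ck_n(x-p)\,dx=\frac{3\pi}{2}\langle\kappa(\ell)\rangle,\qquad
    \kappa(\ell)=\begin{cases}\ell^4&\ell\leq1,\\4\ell-3&\ell\geq1.\end{cases}
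\]
We must show that $\langle\kappa(\ell)\rangle>\xi^2$. If $d\leq1$, Jensen's
inequality gives $\langle\ell^4\rangle\geq(\xi d)^{4/3}>\xi^2$.

Suppose that $1<d\leq5/2$, and choose $b\in(0,1)$ with $4bd=3+b^4$. Then $bd<1$,
and
\begin{equation}
    \label{eq:b}
    bd\,(d+1)<3 .
\end{equation}
This is clear if $d\leq2$. If $d>2$, then $b<1/2$, and the left side is less than
$\frac{49}{64}\cdot\frac72<3$. Now set $t=\xi b$ and
$M_t(\ell)=\frac13(4t\ell^3-t^4)$. We check that $\kappa\geq M_t$ on $[0,d]$,
with equality only at $\ell=t$.
\begin{itemize}
    \item On $[0,1]$, this is the inequality of arithmetic and geometric means
        $3\ell^4+t^4\geq4\ell^3t$. It is strict at $\ell=1$, since $t<1$.
    \item At $\ell=d$, the value $M_t(d)$ increases with $t\in[0,1]$, so
        \eqref{eq:b} gives
        \[
            M_t(d)\leq M_b(d)=1+\tfrac43\,bd\,(d^2-1)<4d-3=\kappa(d).
        \]
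    \item On $[1,d]$, the function $\kappa-M_t$ is concave and positive at both
        ends.
\end{itemize}
As $C$ is not a disc, $\ell$ is not almost everywhere equal to $t$. Hence
\[
    \langle\kappa(\ell)\rangle>\langle M_t(\ell)\rangle
    =\tfrac13\xi^2\,(4bd-\xi^2b^4)\geq\xi^2 . \qquad\Box
\]

\subsection{Peeling the Sole}

Let $S$ satisfy the assumptions of Proposition \ref{prop:large}. On its non-empty
compact convex subsets, consider
\[
    \Delta(C)\defeq U(C)-\frac{|C|^3}{2\pi}.
\]
Schedules can be restricted to subsets and extended to supersets, and
$|k_n|\leq4$. Comparing through $C\cap C'$, we get
$|U(C)-U(C')|\leq8\pi\,|C\triangle C'|$. So $\Delta$ is continuous in the
Hausdorff metric, and it attains its minimum by the Blaschke selection theorem
\cite[Ch.~1]{schneider}.

If $|C|=0$, then $\Delta(C)=0$. If $C$ is a disc of center $o$, its radius $R$ is
at most $1$. Take $\varphi(p)=1+|p-o|$, with $n(p)$ pointing to $o$. Whenever
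$\varphi(p')<\varphi(p)$, the vector $a=p'-p$ satisfies $|a|^2<2\,n(p)\cdot a$,
so that $k_{n(p)}(a)=|a|^2$. The value \eqref{eq:value} is then
$\frac12\int_C\int_C|p-p'|^2=\frac12\pi^2R^6$, and $\Delta(C)\geq0$.

No other set can minimize $\Delta$. Indeed, let $C$ have positive area and not be
a disc. Take $p$ and $n$ as in Lemma \ref{lem:far}, and for small $\delta>0$ set
\[
    C_\delta=\{x\in C:\ n\cdot(x-p)\geq\delta\},\qquad
    \varepsilon=|C\setminus C_\delta|>0 .
\]
As $\delta\to0$, the cap $C\setminus C_\delta$ shrinks to $p$, because $C$ lies
in a disc with inward normal $n$ at $p$. In any schedule on $C_\delta$ we may
assume $\varphi<1$. Extend it to the cap by $\varphi(x)=2+n\cdot(x-p)$ and the
constant direction $n$. Pairs inside the cap contribute at least
$-4\varepsilon^2$ to \eqref{eq:value}. By continuity of $k_n$,
\[
    U(C)\geq U(C_\delta)+\varepsilon\Big(\int_Ck_n(x-p)\,dx+o(1)\Big).
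\]
On the other hand,
$\frac{1}{2\pi}(|C|^3-|C_\delta|^3)\leq\frac{3}{2\pi}|C|^2\varepsilon$. Lemma
\ref{lem:far} thus gives $\Delta(C_\delta)<\Delta(C)$ for small $\delta$.

The minimum of $\Delta$ is therefore non-negative, and $\Delta(S)$ exceeds it
unless $S$ is a disc. In other words, $U(S)\geq\pi^2/2$, strictly unless $S$ is a
disc. Lemma \ref{lem:pairs} completes the proof. $\Box$

\end{document}
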